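# Constant-Competitive Exploration-Exploitation Tradeoff for Opportunistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In an opportunistic bandit, the cost of pulling a suboptimal arm is multiplied by a load that is seen before the pull. Known guarantees for this model describe how regret grows with the horizon on a fixed instance. We ask how close a tractable policy can come to the Bayes-optimal one *at every horizon*. We propose Opportunistic Thompson Sampling (OppTS) and prove that its load-weighted number of suboptimal pulls is at most 42 times that of any policy. This holds for all independent priors, all i.i.d. loads, any number of arms and every horizon $T$. In contrast, every load-oblivious policy can lose a factor $(T-1)/2$. With a simple stopping rule, the same sampling rule solves Bayesian sequential selection of the best arm within a factor of 4. For gap-weighted regret, we give a policy based on linear programming. Its ratio is $O(1)$ under binary load with a constant fraction of free slots, $O(\log\log T)$ under uniform or beta load, and $O(\log T\log\log T)$ under every load.

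## 1. Introduction

Wu, Guo and Liu (2018) introduced opportunistic bandits, in which an observed load scales the regret of each pull. Their AdaUCB algorithm has $O(\log T)$ regret, and bounded regret when some slots are free. Guo et al. (2019) treated linear payoffs, and Degenne et al. (2018) studied the related model of free observations. Wu et al. left tighter guarantees and an opportunistic version of Thompson Sampling (TS) as open questions. Two scenarios show why a growth rate in $T$ does not settle how much to explore.

**Motivating scenario 1: many arms and a short horizon.** An operator has thousands of network configurations and different prior knowledge about each. Most will never be tried. The whole regret then lies in terms that an asymptotic analysis treats as constants.

**Motivating scenario 2: cheap trials before a costly decision.** A producer tests treatments at a small price and then adopts one at scale. This is the classical problem of sequentially selecting the best arm.

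**Competitive policies.** In both scenarios the benchmark is the Bayes-optimal policy, whose dynamic program is exponentially large in the number of arms. A policy is *$C$-competitive* if its expected loss is at most $C$ times that of every policy.

Under constant load, the index policy of Gittins (1979) is optimal for geometric discounting. Guha and Munagala (2013) gave constant-factor approximations of the optimal *reward* for finite horizons, but these do not bound the ratio of regrets. Guha and Munagala (2014) conjectured that TS is 2-competitive for *mistakes*, that is, pulls of a suboptimal arm. Sellke and Valiant (2026) proved this for all nonincreasing round weights. A fluctuating load is not monotone, and it can make the ratio of TS linear in $T$ (Sec. 5).

For selection, the guarantees of Chernoff (1959) and of top-two sampling (Russo, 2016) are asymptotic. The competitive ratio of Golovin et al. (2010) is logarithmic in the inverse of the smallest prior probability. To our knowledge, no universal constant was known for either problem.

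**Contributions.** We prove the following for arbitrary independent priors.

- OppTS is **42-competitive for load-weighted mistakes under every i.i.d. load, at all horizons simultaneously** (Theorem 2). It needs only the load distribution and the posterior probability that each arm is best.
- Its sampling rule is **4-competitive for sequential selection** at any price per pull (Theorem 1).
- For gap-weighted regret, a second policy has the ratios stated in the abstract, for any number of arms (Theorem 3). We do not obtain one constant for all loads in this case.

## 2. System Model

There are $K\ge2$ arms. Arm $k$ is described by $Z_k=(u_k,X_{k,1},X_{k,2},\dots)$, where $u_k$ is its integrable mean reward and $X_{k,n}$ is the nominal reward seen on its $n$-th pull. The $Z_k$ are independent, with known but otherwise arbitrary laws. In the standard example, each arm draws a reward distribution from its own prior and then produces i.i.d. rewards. Let $k^*$ be the best arm, with ties going to the smaller index, and let $u^*=u_{k^*}$.

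The loads $L_t\ge0$ are i.i.d. and independent of the arms. Their law is known and is scaled to have mean one. We write $L_t=Q(\xi_t)$, where $Q$ is the quantile function and the *rank* $\xi_t$ is uniform on $(0,1)$. The agent can generate $\xi_t$ from $L_t$ by randomizing at atoms.

In slot $t$, the agent knows its history $\mathcal H_t$, sees $L_t$, pulls an arm $a_t$, and observes the nominal reward. The *mistake cost* and the *regret* of a policy $\pi$ are

$$M_\pi(T)=\mathbb E\sum_{t=1}^T L_t\mathbb 1\{a_t\ne k^*\},\qquad R_\pi(T)=\mathbb E\sum_{t=1}^T L_t(u^*-u_{a_t}).$$

A competitor may depend on the priors, the load law and $T$.

We use the standard fact that the arms remain independent after adaptively chosen pulls, each conditioned on its own rewards. For a posterior law $p$ of $k^*$, the *leader* $k^\circ$ is an arm maximizing $p_k$. Define

$$\varepsilon(p)=1-p_{k^\circ},\qquad w_k=p_k(1-p_k),\qquad v=\sum_k w_k .$$

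Since $p_{k^\circ}^2\le\sum_kp_k^2\le p_{k^\circ}$, we have $\varepsilon\le v\le2\varepsilon$.

A *procedure* pulls arms adaptively, stops almost surely, and names an arm $\hat k$. It may use a random seed independent of the arms. We write $D_k$ for the event that it pulls arm $k$ at least once.

## 3. Opportunistic Thompson Sampling

We summarize the load law by the price function

$$c(y)=\max\{x\in[0,1]:\ \mathbb E(x-L_1)^+\le y\},\qquad y\ge0. \tag{1}$$

The map $x\mapsto\mathbb E(x-L_1)^+$ is continuous, convex and at most $x$. Hence $c$ is concave and nondecreasing, and $c(y)\ge\min(y,1)$.

> **Algorithm 1: OppTS.** For $t=1,2,\dots$:
>
> 1. Compute the posterior law $p$ of $k^*$, and from it $k^\circ,\varepsilon,w,v$.
> 2. Set $\rho_t=\varepsilon/c(\varepsilon)$, with $\rho_t=0$ if $\varepsilon=0$.
> 3. Observe the load and its rank $\xi_t$.
> 4. If $\xi_t\le\rho_t$, pull arm $k$ with probability $w_k/v$. Otherwise pull $k^\circ$.

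OppTS separates what to explore from when to explore. The law $w_k/v$ is that of a Thompson sample conditioned to disagree with a second one, as in top-two sampling (Russo, 2016). The threshold $\rho_t$ keeps the expected load spent on exploration below the current error probability. A similar balance is used in speed scaling (Bansal et al., 2009).

## 4. Competitive Analysis

We begin with a fixed price per pull in Sec. 4.1, where the main idea is easiest to see. We treat general random load in Sec. 4.2 and gap-weighted regret in Sec. 4.3. Proofs that are only sketched here are given in full in the appendices.

Throughout, we run the competitor on the same arms $Z$ as our algorithm. It has its own independent loads and coins, which we regard as its seed. One of its pulls is *fresh at slot $t$* if it reads an entry $X_{k,n}$ that our algorithm has not read before slot $t$. Given $\mathcal H_t$, its other pulls return known values. Its fresh pulls therefore form a procedure for the current posterior, which we call the *residual procedure*.

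### 4.1 OppTS under a Fixed Price per Pull

Suppose each pull costs $\eta>0$ and naming a wrong arm costs 1. Before each pull, OppTS now stops with probability $\eta/(\eta+v)$ and names the leader. Otherwise it pulls arm $k$ with probability $w_k/v$.

**Lemma 1.** *Every procedure satisfies*

$$\sum_k w_k\,\mathbb P(D_k)\ \ge\ v/2-\mathbb P(\hat k\ne k^*).$$

*Sketch of Proof:* Resampling arm $k$ changes $k^*$ with probability at most $2w_k$. We combine this with the hybrid argument of O'Donnell et al. (2005). Blanc et al. (2021) used their inequality to analyze influence-guided queries to Boolean functions.

**Theorem 1.** *Let OppTS make $N$ pulls and err with probability $\delta$. For every procedure that makes $N'$ pulls and errs with probability $\delta'$,*

$$\delta\ \le\ \eta\,\mathbb EN\ \le\ 2(\eta\,\mathbb EN'+\delta').$$

*In particular, the risk $\eta\,\mathbb EN+\delta$ is at most 4 times the Bayes risk.*

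*Sketch of Proof:* By Lemma 1, about half of the pulls of OppTS read an entry that the competitor also reads. There are only $N'$ such entries.

*Remark 1:* Suppose some procedure attains error $\delta'>0$ with $n$ expected pulls. With $\eta=\delta'/n$, OppTS has error at most $4\delta'$ and makes at most $4n$ expected pulls. Neither bound has a factor depending on $K$ or on the priors.

### 4.2 OppTS under General Random Load

Pulls now have unequal costs, and the competitor can pull its own leader almost for free. Counting shared entries is no longer enough. We first record two properties of OppTS.

**Lemma 2.** *Given $\mathcal H_t$, the expected mistake cost of OppTS in slot $t$ is at most $3\varepsilon/2$. If $\varepsilon>0$, its pull probabilities $x_k$ satisfy*

$$x_{k^\circ}\ge \frac{p_{k^\circ}}2,\qquad x_k\ge \frac{p_k}{2c(\varepsilon)}\quad(k\ne k^\circ).$$

Next we remove the load from the competitor's problem. Give a pull of arm $k$ at posterior $p$ the *shadow cost*

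$$h_k(p)=\min\{c(2\varepsilon(p)),\ 1-p_k\}. \tag{2}$$

This is concave in $p$, because $\varepsilon$ is concave and $c$ is concave and nondecreasing.

**Lemma 3.** *The expected total shadow cost of the first $T$ pulls of any policy $\pi$ is at most $3M_\pi(T)$.*

The main step shows that an accurate procedure must pull the arms that OppTS favors, and must do so while they are still expensive. On $D_k$, let $q^k$ be the posterior law of $k^*$ just before the procedure first pulls $k$, and put

$$\beta_k=\min(p_k,q^k_k)(1-q^k_k),\qquad S_k=h_k(q^k).$$

Off $D_k$, put $\beta_k=S_k=0$.

**Lemma 4.** *Every procedure satisfies $\sum_k\mathbb E\beta_k\ge v/2-\mathbb P(\hat k\ne k^*)$.*

*Sketch of Proof:* Take two independent copies of the arms, and move the overall best arm from one copy into the other. A procedure that never pulls this arm cannot notice the change.

**Lemma 5.** *Every procedure satisfies $\sum_kx_k\,\mathbb ES_k\ge\varepsilon/8-\mathbb P(\hat k\ne k^*)/2$.*

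*Sketch of Proof:* Apply Lemma 4 to the procedure stopped when its posterior error reaches a level $\theta$, and integrate over $\theta$.

The last lemma shows that no pull of the competitor is charged twice. We state it generally for reuse in Sec. 4.3.

**Lemma 6.** *Let the shadow costs $h_k\ge0$ be concave functions of the posterior mean of a fixed integrable vector determined by $Z$. Let an algorithm pull $k$ in slot $t$ with probability $x_{k,t}$ given $\mathcal H_t$. Let $S_{k,t}$ be the variable $S_k$ for the residual procedure, at slot $t$, of the first $T$ pulls of $\pi$. Then $\sum_{t\le T}\mathbb E\sum_kx_{k,t}S_{k,t}$ is at most the expected total shadow cost of these $T$ pulls.*

**Theorem 2.** *For all independent priors, every load law, every horizon $T$ and every policy $\pi$,*

$$M_{\rm OppTS}(T)\le42\,M_\pi(T).$$

*Proof.* Let $\pi$ name the arm $\hat k$ that is its leader before slot $T$. Its expected posterior error is nonincreasing in time and is at most its expected cost in each slot. Hence $\mathbb P(\hat k\ne k^*)\le M_\pi(T)/T$.

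Let $\varepsilon_t$ be the posterior error of OppTS. Apply Lemma 5 given $\mathcal H_t$, sum over $t$, and use Lemmas 6 and 3. This gives

$$\frac18\sum_{t\le T}\mathbb E\varepsilon_t-\frac12M_\pi(T)\le3M_\pi(T).$$

Thus $\sum_t\mathbb E\varepsilon_t\le28M_\pi(T)$, and Lemma 2 completes the proof. ∎

*Remark 2:* OppTS does not use $T$. By summation by parts, Theorem 2 also holds when the loads are multiplied by any nonincreasing weights, including geometric discounts. The setting of Sellke and Valiant (2026) is the case of constant load, where their constant 2 is better. Their proof also rests on a one-step comparison with the optimal policy.

### 4.3 Gap-Weighted Regret

Small regret does not require finding $k^*$. A good policy may prefer an arm that is nearly best and quick to assess, and the vector $p$ does not reveal such arms. We therefore use the single-arm relaxation of Guha and Munagala (2013), applied repeatedly to the *improvement* over the current best arm. Here rewards take finitely many values and $T\ge2$.

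**Load bins.** Let $I=2\lceil\log_2T\rceil+2$ and $\ell_i=Q(2^{-i})$ for $1\le i\le I$. Let $m$ be the number of distinct values $\ell_i$. Let $\kappa\ge1$ be the smallest number such that

$$\ell_i+\ell_{i+1}+\dots+\ell_I\le\kappa\,\ell_i\quad\text{for all }i. \tag{3}$$

For a rank $\xi\le1/2$, round the load up to $\ell_i$, where $i\le I$ is largest with $\xi\le2^{-i}$. The level sets of this rounding are $m$ intervals, called *bins*. Bin $b$ has length $|b|$ and rounded load $\lambda_b$. A bin and all lower bins have total length at most $\min(2|b|,1/2)$.

**Plans.** Fix an integer $n$ and an incumbent arm $a$ with posterior mean $\bar u_a$. A *plan* for an arm $k\ne a$ is a randomized rule with $16n$ steps that sees only its own past.

In each step the plan may request one bin $b$, and the request succeeds independently with probability $1-e^{-4|b|}$. After a success it may pull arm $k$ for a *bill* of $\lambda_b(\bar u_a-\bar u_k)^+$, where $\bar u_k$ is the current posterior mean of $k$. At the end it may *nominate* its arm, for a *gain* of $(\bar u_k-\bar u_a)^+$.

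> **Algorithm 2: OppLP.** For stages $j=0,1,\dots$, with $n=n_j=2^{\lfloor j/3\rfloor}$:
>
> 1. Let $a$ have the largest posterior mean. Pull it $n$ times, and freeze its new posterior mean $\bar u_a$.
> 2. Choose plans for the other arms to maximize $nG_j-B_j$, where $G_j$ and $B_j$ are the total expected gain and bill. The expected number of nominations must be at most one. So must the expected number of requests for each bin in each step.
> 3. Run the plans, serving the requests of each step in consecutive *frames*. A frame has an independent Poisson(4) number of slots and assigns each bin to one pending request for it, if there is one. That request succeeds at the frame's first slot whose rank lies in the bin, and fails if there is no such slot. Pull $a$ in every unused slot.

Step 2 is a linear program over single-arm occupation measures. Its size is polynomial in $K$, $T$ and the number of posterior states that one arm can reach in $O(T)$ pulls. For Bernoulli rewards with any prior, that number is $O(T^2)$. The frames follow an idea from job shop scheduling (Bansal et al., 2006).

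Let $r_j=\mathbb E(u^*-u_a)$ for the incumbent of stage $j$. Below, $C$ denotes a universal constant.

**Lemma 7.** *Stage $j$ has expected regret at most $C\ln(2m)\,n_jr_j$, and $r_{j+1}\le r_j-\mathbb EG_j/2$.*

**Lemma 8.** *For every policy $\pi$ there are numbers $e_j\ge0$ with $\sum_je_j\le18\kappa R_\pi(T)$ such that $\mathbb EG_j\ge r_j/2-e_j/n_j$ whenever $n_j\le T$.*

*Sketch of Proof:* Replaying the first pulls of $\pi$ gives feasible plans. Old pulls are replayed slowly, and hence at lower loads. By (3), their cost over all stages is $O(\kappa)$ times their original cost.

**Theorem 3.** *For all independent priors, every load law and every policy $\pi$,*

$$R_{\rm OppLP}(T)\le C\,\kappa\ln(2m)\,R_\pi(T).$$

*Proof.* Let $J$ be the last stage with $n_J\le T$. Stages $0,\dots,J$ occupy at least $3n_J>T$ slots, so it suffices to bound their regret. Lemmas 7 and 8 give $r_{j+1}\le\frac34r_j+e_j/(2n_j)$.

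Put $y_j=2^{j/3}r_j\ge n_jr_j$. Since $\frac342^{1/3}<0.95$ and $2^{(j+1)/3}\le2n_j$, we get $y_{j+1}\le0.95\,y_j+e_j$. Also $y_0\le R_\pi(T)$, because the first slot costs every policy at least $r_0$. Hence $\sum_{j\le J}y_j\le380\,\kappa R_\pi(T)$, and Lemma 7 gives the claim. ∎

*Remark 3:* Theorem 3 gives the following ratios.

- For binary load that is zero with probability $\rho$, we have $m\le2$ and $\kappa\le\log_2(2/\rho)$. The ratio is $O(\log(2/\rho))$.
- For a fixed uniform or beta load, $Q(x)$ is comparable to a positive power of $x$ on $(0,1/2]$. Thus $\kappa=O(1)$ and the ratio is $O(\log\log T)$.
- For every load, $\kappa,m\le I$, so the ratio is $O(\log T\log\log T)$.

With few arms, Lemma 6 also yields a ratio that depends on neither $T$ nor the load.

**Proposition 1.** *The myopic policy of Appendix C.3 is $2(K^2+K+1)$-competitive for regret, for every load law and horizon.*

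## 5. Examples

We illustrate the results by exact calculations and report no simulations.

**Exploration under three loads.** Equation (1) gives the following thresholds.

| Load | $c(\varepsilon)$ | Fraction $\rho_t$ of exploring slots |
|---|---|---|
| Constant | $1$ | $\varepsilon$ |
| $0$ with probability $\rho$, otherwise $1/(1-\rho)$ | $\min(\varepsilon/\rho,1)$ | $\max(\rho,\varepsilon)$ |
| Uniform on $[0,2]$ | $\min(2\sqrt\varepsilon,1)$ | $\max(\sqrt\varepsilon/2,\varepsilon)$ |

**The cost of ignoring the load.** Let the load be 0 or 2 with equal probability. Arm 1 always pays $1/2$. With prior probability $1/T$, arm 2 always pays 1, and otherwise it always pays 0. Consider the policy that pulls arm 1 until the first free slot, tests arm 2 there, and then pulls the best arm. It has $M\le2/T$.

A policy that ignores the current load has $M=\sum_t\mathbb P(a_t\ne k^*)$. Whether it ever tries arm 2 is independent of $k^*$. If it does, it makes at least $1-1/T$ expected mistakes. If it does not, it makes one expected mistake. Its ratio is therefore at least $(T-1)/2$. The same holds for regret, since both gaps equal $1/2$. This applies to TS, UCB and Gittins index policies.

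## 6. Conclusions and Future Work

We showed that a simple Thompson-type policy is within a universal constant of the optimal mistake cost in opportunistic bandits. Its sampling rule is also within a factor of 4 of optimal for sequential selection. For regret, we obtained ratios independent of the number of arms and at most nearly logarithmic in the horizon.

Three questions remain. The first is whether an efficient policy has a universal constant ratio for regret under all loads. The second is the best constant in Theorem 2, which we have not optimized. The third is what can be achieved when the loads are dependent or their law is unknown.

# Appendices

Throughout, $Z'$ is an independent copy of $Z$, so that $v=\mathbb P(k^*(Z)\ne k^*(Z'))$. We write $Z_{-k}$ for the arms other than $k$.

## A. OppTS under a Fixed Price per Pull

### A.1 Proof of Lemma 1

Resampling $Z_k$ changes the best arm only if $k$ is best in exactly one of the two configurations. With $f=\mathbb P(k^*=k\mid Z_{-k})$, this has probability $2\mathbb E[f(1-f)]\le2w_k$ by Jensen's inequality.

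Run the procedure on $Z$, and let $i_1,\dots,i_\nu$ be the distinct arms it pulls, in order of first pull. Let $Y^j$ be $Z$ with coordinates $i_1,\dots,i_j$ replaced by those of $Z'$.

Condition on the seed and on $Z_{i_1},\dots,Z_{i_{j-1}}$. This determines whether $j\le\nu$ and, if so, determines $i_j$. Under this conditioning, $Y^{j-1}$ has the prior law, and $Y^j$ arises from it by resampling coordinate $i_j$. A union bound gives

$$\mathbb P(k^*(Z)\ne k^*(Y^\nu))\le2\sum_kw_k\mathbb P(D_k).$$

The same conditioning shows that $Y^\nu$ has the prior law and is independent of $\hat k$. With $\delta=\mathbb P(\hat k\ne k^*(Z))$, we obtain

$$v\le\delta+\mathbb P(\hat k\ne k^*(Z'))=\delta+\mathbb P(\hat k\ne k^*(Y^\nu))\le2\delta+2\sum_kw_k\mathbb P(D_k).\qquad∎$$

### A.2 Proof of Theorem 1

Let $s_t=\eta/(\eta+v_t)$, and let $\tau=N+1$ be the step at which OppTS stops. It has finite mean, since $s_t\ge\eta/(\eta+1)$. The identity $\eta(1-s_t)=s_tv_t$ gives

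$$\eta\,\mathbb EN=\mathbb E\sum_t\mathbb 1\{\tau\ge t\}s_tv_t=\mathbb Ev_\tau\ge\mathbb E\varepsilon_\tau=\delta .$$

Let $\delta'_t$ be the competitor's error probability given $\mathcal H_t$. This is a bounded martingale with mean $\delta'$.

A pull of arm $k$ at step $t$ reads an entry shared with the competitor exactly when the residual procedure pulls $k$. By Lemma 1, given $\mathcal H_t$ and that OppTS continues, its pull is shared with probability at least $1/2-\delta'_t/v_t$. At most $N'$ pulls are shared. Also $(1-s_t)/v_t=s_t/\eta$ when $v_t>0$, and OppTS stops surely when $v_t=0$. Therefore

$$\mathbb EN'\ge\frac{\mathbb EN}2-\frac1\eta\,\mathbb E\sum_t\mathbb 1\{\tau\ge t\}s_t\delta_t'=\frac{\mathbb EN}2-\frac{\mathbb E\delta'_\tau}\eta=\frac{\mathbb EN}2-\frac{\delta'}\eta.\qquad∎$$

## B. OppTS under General Random Load

### B.1 Proof of Lemma 2

The case $\varepsilon=0$ is immediate, so let $\varepsilon>0$. Since $v\le2\varepsilon$,

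$$x_{k^\circ}\ge w_{k^\circ}/v=p_{k^\circ}\varepsilon/v\ge p_{k^\circ}/2 .$$

For $k\ne k^\circ$ we have $v\le1-(1-\varepsilon)^2-p_k^2\le2\varepsilon(1-p_k)$. Hence $x_k=\rho_tw_k/v\ge p_k/(2c(\varepsilon))$.

We next show that $\mathbb E[L_t\mathbb 1\{\xi_t\le\rho_t\}\mid\mathcal H_t]\le\varepsilon$. If $c(\varepsilon)=1$, then $\rho_t=\varepsilon$, and the lowest loads have average at most one. Otherwise, writing $c=c(\varepsilon)$,

$$\varepsilon=\mathbb E(c-L_t)^+\le c\,\mathbb P(L_t<c).$$

So $\rho_t\le\mathbb P(L_t<c)$, and exploring slots have load at most $c$. The expectation is then at most $\rho_tc=\varepsilon$.

Exploring raises the mistake probability above $\varepsilon$ by

$$\sum_k\frac{w_k}v(p_{k^\circ}-p_k)\le p_{k^\circ}\Big(1-\frac{w_{k^\circ}}v\Big)\le p_{k^\circ}\Big(1-\frac{p_{k^\circ}}2\Big)\le\frac12 .$$

The expected cost is thus at most $\varepsilon+\varepsilon/2$. ∎

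### B.2 Proof of Lemma 3

Condition on the history of $\pi$ before a slot. Let $p$ be its posterior, $L$ the load and $k$ the arm pulled. Put $g=1-p_k\ge\varepsilon$, $\lambda=c(2\varepsilon)$, and $y=(g-\varepsilon)/g\in[0,1]$, with $y=0$ if $g=0$. Then

$$h_k(p)=\min(\lambda,g)\le(1-y)g+y\lambda=\varepsilon+y\lambda\le\varepsilon+yL+(\lambda-L)^+ .$$

If $y>0$, then $k$ does not maximize $p$, so $g\ge1/2$. Hence $y\le2(g-\varepsilon)$ in all cases. By (1), $\mathbb E(\lambda-L)^+\le2\varepsilon$. Since $\mathbb EL=1$,

$$\mathbb Eh_k(p)\le3\varepsilon+2\,\mathbb E[L(g-\varepsilon)]=\varepsilon+2\,\mathbb E[Lg]\le3\,\mathbb E[Lg].$$

Here $\mathbb E[Lg]$ is the expected mistake cost of the slot. Summing over slots proves the lemma. ∎

### B.3 Proof of Lemma 4

Compare arms by their means, breaking ties between different arms by index. Let $A_k$ be the event that $k^*(Z')=k$, that $k^*(Z)\ne k$, and that arm $k$ of $Z'$ beats the best arm of $Z$. By symmetry between $Z$ and $Z'$,

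$$\sum_k\mathbb P(A_k)=v/2. \tag{4}$$

Let $\tilde A_k$ be the image of $A_k$ under the measure-preserving map that exchanges $Z_k$ and $Z'_k$. On $A_k$, the strictly best of all $2K$ arms is arm $k$ of $Z'$. On $\tilde A_k$, it is arm $k$ of $Z$. So these $2K$ events are pairwise disjoint.

Run the procedure on $Z$, and let $E=\{\hat k\ne k^*(Z)\}$.

**Case 1: arm $k$ is not pulled.** The exchange then leaves the run unchanged. At a point of $A_k\setminus D_k$ where the procedure is correct, it names an arm other than $k$. It is therefore wrong at the image point. Hence

$$\sum_k\mathbb P(A_k\setminus D_k)\le\sum_k\big[\mathbb P(A_k\cap E)+\mathbb P(\tilde A_k\cap E)\big]\le\mathbb P(E). \tag{5}$$

**Case 2: arm $k$ is pulled.** Condition on the history just before its first pull, and write $q=q^k_k$. The event $A_k$ requires $k^*(Z')=k$ and $k^*(Z)\ne k$. Its conditional probability is thus at most $p_k(1-q)$.

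Moreover, $Z_k$ and $Z_k'$ are still i.i.d. and independent of $Z_{-k}$. Let $f$ be the probability that $Z_k$ beats all of $Z_{-k}$, given $Z_{-k}$. The event $A_k$ requires that $Z_k'$ does so and $Z_k$ does not. Its conditional probability is thus also at most $\mathbb E[f(1-f)]\le q(1-q)$, the expectation being conditional on the same history.

Hence $\mathbb P(A_k\cap D_k)\le\mathbb E\beta_k$. Together with (4) and (5), this proves the lemma. ∎

### B.4 Proof of Lemma 5

Assume $\varepsilon>0$, as otherwise there is nothing to prove. On $D_k$, write $q=q_k^k$, $\varepsilon_k'=\varepsilon(q^k)$ and $\phi_k=\min(1/2,\varepsilon'_k/\varepsilon)$. We claim that

$$x_kS_k\ge\phi_k\beta_k. \tag{6}$$

**Case 1: $k\ne k^\circ$.** Both terms in (2) lie in $[0,1]$, so $S_k\ge c(2\varepsilon_k')(1-q)$. Since $c$ is nonnegative, concave and nondecreasing, $c(2\varepsilon'_k)\ge2\phi_kc(\varepsilon)$. Lemma 2 now gives $x_kS_k\ge\phi_kp_k(1-q)\ge\phi_k\beta_k$.

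**Case 2: $k=k^\circ$.** We have $S_k\ge\min(2\varepsilon_k',1-q)$. By Lemma 2,

$$x_kS_k\ge\min\{p_k\varepsilon'_k,\ p_k(1-q)/2\}.$$

The second term is at least $\beta_k/2\ge\phi_k\beta_k$. For the first term there are two possibilities.

- If $p_k\ge1/2$, use $\beta_k\le\min(q,1-q)\le\varepsilon'_k$. This gives $p_k\varepsilon_k'\ge\beta_k/2$.
- If $p_k<1/2$, then $\beta_k\le p_k(1-p_k)=p_k\varepsilon$ for every $q$. This gives $p_k\varepsilon_k'\ge\beta_k\varepsilon_k'/\varepsilon$.

This proves (6).

For $\theta\in(0,\varepsilon/2)$, modify the procedure so that it stops and names its leader as soon as its posterior error is at most $\theta$. If $\delta$ is the original error probability, the new one is at most $\delta+\theta$. Each first pull that remains has $\varepsilon'_k>\theta$. Lemma 4 and $v\ge\varepsilon$ give

$$\sum_k\mathbb E[\beta_k\mathbb 1\{\varepsilon'_k>\theta\}]\ge\varepsilon/2-\delta-\theta .$$

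Integrating against $d\theta/\varepsilon$ over $(0,\varepsilon/2)$ yields $\sum_k\mathbb E[\phi_k\beta_k]\ge\varepsilon/8-\delta/2$. Now apply (6). ∎

### B.5 Proof of Lemma 6

Let $\mathcal G_s$ be generated by the competitor's seed and its first $s-1$ rewards. Its $s$-th arm $a'_s$ is $\mathcal G_s$-measurable. Let $p^{t,s}$ be the posterior mean of the given vector under $\mathcal H_t\vee\mathcal G_s$. Define

$$\Phi_t=\mathbb E\sum_{s\le T}\mathbb 1\{\text{pull }s\text{ is fresh at }t\}\,h_{a'_s}(p^{t,s})\ \ge0 .$$

Then $\Phi_1$ is the competitor's expected total shadow cost, which we may assume is finite.

Pull $s$ is fresh at $t+1$ exactly when it is fresh at $t$ and is not the first fresh pull of arm $a_t$. This event belongs to $\mathcal F=\mathcal H_t\vee\mathcal G_s\vee\sigma(\xi_t,a_t)$.

Given $\mathcal H_t$, the pair $(\xi_t,a_t)$ is independent of $Z$ and of the competitor's seed. Hence $\mathbb E[p^{t+1,s}\mid\mathcal F]=p^{t,s}$. By Jensen's inequality,

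$$\Phi_{t+1}\le\mathbb E\sum_{s\le T}\mathbb 1\{\text{pull }s\text{ is fresh at }t+1\}\,h_{a'_s}(p^{t,s})=\Phi_t-\mathbb ES_{a_t,t}.$$

The same independence gives $\mathbb ES_{a_t,t}=\mathbb E\sum_kx_{k,t}S_{k,t}$. Summing over $t$ proves the lemma. ∎

## C. Gap-Weighted Regret

In C.1 and C.2 we fix a stage and drop its index. Let $\mathcal H$ be the history after step 1, and put $r=\mathbb E[u^*-u_a\mid\mathcal H]$, so that $\mathbb Er=r_j$. We use the following bound for independent events $E_k$:

$$\mathbb P\Big(\bigcup_kE_k\Big)\ge1-e^{-\sum_k\mathbb P(E_k)}\ge\frac12\min\Big\{1,\sum_k\mathbb P(E_k)\Big\}. \tag{7}$$

### C.1 Proof of Lemma 7

Step 1 has expected regret $nr_j$. For the rest, condition on $\mathcal H$. By Poisson splitting, the numbers of slots in different bins and frames are independent. The plans therefore run independently, with the stated success probabilities. They are also independent of $u_a$.

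**Gain.** Let $Y_k$ be the realized gain of plan $k$, or zero if it does not nominate. The nomination constraint gives $\sum_k\mathbb P(Y_k>y)\le1$ for $y\ge0$. Integrating (7) gives $\mathbb E\max_kY_k\ge G/2$.

Choosing the best nominee, or $a$ if no gain is positive, thus has expected mean at least $\bar u_a+G/2$. It follows that $G\le2r$. The next incumbent is at least as good in expectation, so $r_{j+1}\le r_j-\mathbb EG/2$.

**Regret of step 3.** Write the regret of a pull of arm $k$ as $L(u^*-u_a)+L(u_a-u_k)$. The second terms have total expectation at most $B$. Doing nothing is feasible in step 2, so $B\le nG\le2nr$.

Let $F$ be the number of frames. A frame has expected total load 4. By Wald's identity given $Z$, the first terms have total expectation $4\,\mathbb E[F(u^*-u_a)]$.

A step takes as many frames as the largest number of requests for one bin. Omit any one arm $k$. The remaining count $V_b$ for bin $b$ is a sum of independent indicators with total mean at most one. So $\mathbb Ee^{V_b}\le e^{e-1}$, and $\mathbb E\max_bV_b\le\ln m+e-1$. Arm $k$ adds at most one request. Hence

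$$\mathbb E[F\mid Z_k]\le\bar F:=16n(\ln m+3).$$

Put $U=\max_{k\ne a}u_k$. A union bound and (7) give

$$\mathbb E[F\mathbb 1\{U>y\}]\le\bar F\min\Big\{1,\sum_{k\ne a}\mathbb P(u_k>y)\Big\}\le2\bar F\,\mathbb P(U>y).$$

We have $u^*-u_a=\int\mathbb 1\{u_a\le y<U\}\,dy$, and $u_a$ is independent of $(F,U)$. Thus $\mathbb E[F(u^*-u_a)]\le2\bar Fr$. The whole stage has expected regret at most $(3n+8\bar F)r_j$. ∎

### C.2 Proof of Lemma 8

Let $r'(s)$ be the expected gap of the arm with the largest posterior mean under $\pi$ before slot $s$. It is nonincreasing in $s$, and

$$\sum_{s\le T}r'(s)\le R_\pi(T). \tag{8}$$

**A slow replay of $\pi$.** For $1\le s<n$, put $z_s=\lfloor\frac12\log_2(n/s)\rfloor$ and $d_s=2^{1+z_s}$. Then $d_s\le2\sqrt{n/s}$, so $\sum_sd_s\le4n$.

Consider $16n$ steps with independent uniform ranks. For $s=1,\dots,n-1$, the replay waits for a rank $\xi\le1/d_s$ and sets $\xi'_s=d_s\xi$. It aborts if $\xi_s'\le1/(4T)$. Otherwise it feeds the rank $\xi'_s$ to $\pi$ and carries out the resulting pull $a_s'$.

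Entries already in $\mathcal H$ are read for free, and fresh pulls are billed as in a plan. No pull of $a$ is fresh, because $\mathcal H$ contains at least $n$ of its rewards. The $\xi'_s$ are i.i.d. uniform and independent of $(Z,\mathcal H)$. The replay is therefore an initial part of a run of $\pi$ with the correct law.

The replay finishes with probability at least $1-\frac14-\frac14$, by Markov's inequality and a union bound. This event depends only on the ranks. If it finishes, it nominates the arm $\hat k$ with the largest posterior mean under $\pi$, unless $\hat k=a$. Its expected gain is at least

$$\mathbb E[(u_{\hat k}-u_a)\mathbb 1\{\text{finish}\}]\ge r_j/2-r'(n). \tag{9}$$

Let $B_j'$ be its unconditional expected bill. Suppose that $\xi_s'\in(2^{-i},2^{1-i}]$ and there is no abort. Then $i\le\lceil\log_2T\rceil+2$, so $i+z_s\le I$. The replay pays a rounded load of at most $\ell_{i+z_s}$, while $\pi$ faces a load of at least $\ell_i$. Also, $(\bar u_a-\bar u_k)^+$ is at most the posterior mean of $u^*-u_k$.

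For fixed $s$, each value of $z_s$ occurs in at most six stages. By (3), summing over stages with $n_j\le T$,

$$\sum_jB'_j\le6\kappa\sum_{s\le T}\mathbb E\big[Q(\xi_s')(u^*-u_{a'_s})\big]=6\kappa R_\pi(T). \tag{10}$$

**From the replay to plans.** The plan for arm $k$ privately simulates the replay. It uses real pulls of $k$ and independent posterior draws of the other arms.

In each step, it first draws one uniform point in every bin. Let $\mathcal B$ be the set of bins whose point, used as the rank, would cause a fresh pull of $k$. Let $|\mathcal B|$ be their total length. If $\mathcal B$ is nonempty, the plan requests its highest bin $b$. We have

$$|\mathcal B|\le\min(2|b|,1/2)\le1-e^{-4|b|}.$$

So the plan can discard successes at random and pull with probability exactly $|\mathcal B|$.

If it pulls, it takes the simulated rank from the points of $\mathcal B$, with probabilities proportional to the bin lengths. Otherwise it takes the rank in the same way from the other points and a uniform point of $(1/2,1)$. The simulated rank is uniform, so the simulation has the law of the replay.

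In the replay, each point leads to at most one arm, and at most one arm is nominated. These plans therefore satisfy both constraints of step 2. Their total expected gain equals that of the replay. Their total expected bill is at most twice the replay's, because $|\mathcal B|\lambda_b\le2|b|\lambda_b$.

Optimality in step 2, together with $B_j\ge0$ and (9), gives

$$\mathbb EG_j\ge r_j/2-e_j/n_j,\qquad e_j:=n_jr'(n_j)+2B_j' .$$

Each power of two is used in three stages. So (8) and the monotonicity of $r'$ give $\sum_jn_jr'(n_j)\le6R_\pi(T)$. With (10), we obtain $\sum_je_j\le18\kappa R_\pi(T)$. ∎

### C.3 Proof of Proposition 1

Let $\Lambda(x)=\int_0^xQ$, so that $\Lambda(x)/x$ is nondecreasing. At a given posterior, let $g_k$ be the posterior mean of $u^*-u_k$, and define

$$r=\min_kg_k,\qquad \rho_k=\max\{x\in[0,1]:g_k\Lambda(x)\le r\}.$$

In each slot, the policy draws an arm $k$ uniformly and pulls it if $\xi_t\le\rho_k$. Otherwise it pulls an arm minimizing $g_k$. Its expected regret in the slot is at most $2r$, and $x_k\ge\rho_k/K$.

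We use the shadow cost

$$h_k=\inf_{0<x\le1}\frac{r+g_k\Lambda(x)}x,$$

which is concave in $(g_1,\dots,g_K)$. Considering $x\le\rho_k$ and $x>\rho_k$ separately gives $\rho_kh_k\ge r$.

Suppose $\pi$ pulls arm $k$ with conditional probability $x'_k$ in a slot. At its posterior, its expected regret is at least $r$ and at least $\sum_kg_k\Lambda(x'_k)$. Its expected shadow cost is at most $Kr+\sum_kg_k\Lambda(x_k')$. Its expected total shadow cost is therefore at most $(K+1)R_\pi(T)$.

Let $\pi$ name the arm $\hat k$ with the largest posterior mean before slot $T$. As in (8), $\mathbb E(u^*-u_{\hat k})\le R_\pi(T)/T$.

Given $\mathcal H_t$, the seed determines whether the residual procedure makes any pull. If it makes none, $\hat k$ has expected gap at least $r$. Otherwise its first pull, of some arm $k$, occurs at the current posterior, where $x_kh_k\ge r/K$. Therefore

$$\mathbb E\Big[\sum_kx_{k,t}S_{k,t}\,\Big|\,\mathcal H_t\Big]\ge\frac{r-\mathbb E[u^*-u_{\hat k}\mid\mathcal H_t]}K .$$

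By Lemma 6, the sum of $\mathbb Er$ over the $T$ slots is at most $(K(K+1)+1)R_\pi(T)$. Multiplying by 2 proves the proposition. ∎
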